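# On the Nullspace Criterion for Transitive Consistency: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invertible $d\times d$ matrices on the edges of a connected graph are transitively consistent exactly when an associated Hessian matrix has a nullspace of dimension $d$. The coordinate frames can then be read off from any basis of that nullspace. This note gives a short proof of this result of Thunberg, Bernard and Goncalves. The proof rests on one observation, valid whether or not the matrices are consistent: every block of a basis matrix of the nullspace has linearly independent columns. No uniqueness lemma, column exchange, spanning tree, product along a path, or orthogonality assumption is needed.

*Keywords:* transformation synchronization, transitive consistency, connection Laplacian, graph theory.

## 1 Introduction

Transformations between pairs of coordinate frames are often measured one pair at a time, and so they need not agree when composed. Spectral synchronization methods restore agreement by using the lowest eigenvectors of a matrix built from the measurements. These methods are justified by the fact that the nullspace of this matrix detects agreement exactly.

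### 1.1 Problem

Let a matrix $G_{ij}\in GL(d,\mathbb R)$ be given for each edge $(i,j)$ of a connected directed graph. Let $H$ be the Hessian of $\frac12\sum_{(i,j)}\|x_i-G_{ij}x_j\|^2$, where $x_i\in\mathbb R^d$.

The main theoretical result of Thunberg *et al.* [1] consists of the first two propositions in Section 3.5 of that paper. It says that the $G_{ij}$ are transitively consistent if and only if $\dim\ker H=d$, and that $\ker H$ then yields a factorization $G_{ij}=G_i^{-1}G_j$. The aim here is to prove all of this as directly as possible.

### 1.2 Background

The proof in [1] passes through three lemmas and invokes connectivity three times. The same authors later stated the result with positive weights and with the bound $\dim\ker H\le d$ for all collections [2, Proposition 8 and Corollary 10]. Their argument there is essentially the same.

For orthogonal matrices the criterion is older and is due to Chung *et al.* [3, Theorem 1], who define consistency by products around cycles. Cloninger *et al.* [4, Theorem 2.9] give a short argument in that tradition, using that orthogonal matrices preserve inner products. Bodnar *et al.* [5, Lemma 6] state the criterion for $O(d)$ in terms of path-independent transport, and remark that their results extend to invertible matrices. Cassel *et al.* [6] analyze the nullspace for $SO(d)$ by means of spanning trees.

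For general groups, Gao *et al.* [7, Section 2.2] obtain a nullspace criterion within a theory of flat bundles and twisted cohomology. In the language of Hansen and Ghrist [8], $H$ is a sheaf Laplacian and its nullspace is the space of global sections.

### 1.3 Methods and results

We start from a basis of $\ker H$, of unknown size $m$, before assuming anything about consistency. Its $d\times m$ blocks all have independent columns. This gives both $m\le d$ and, when $m=d$, invertibility of the blocks. These are the two facts that [1,2] prove by separate arguments. What remains is substitution into the definitions.

The observation itself is not new. It is a matrix form of the standard fact that a parallel section over a connected base is determined by its value at one point. The closest earlier step is the "if" part of the proof in [1], where row spaces of blocks are propagated along edges under the hypothesis $m=d$. The contribution here is to drop that hypothesis and show that this one step then replaces the rest of the proof.

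### 1.4 Outline

Section 2 contains the definitions. Section 3 introduces $H$, proves the criterion, compares the proof with earlier ones, and records two consequences.

## 2 Preliminaries

### 2.1 Directed graphs

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ has nodes $\mathcal V=\{1,\dots,n\}$ and edges $\mathcal E\subset\mathcal V\times\mathcal V$. Self-loops and pairs of opposite edges are allowed.

**Definition 1** *(connected graph).* $\mathcal G$ is connected if any two nodes are joined by a path when the directions of the edges are ignored.

### 2.2 Transformations

Let $\{G_{ij}\}_{(i,j)\in\mathcal E}$ be matrices in $GL(d,\mathbb R)$. No relation between $G_{ij}$ and $G_{ji}$ is assumed. The following definition is the one used in [1].

**Definition 2** *(transitive consistency).* The collection is transitively consistent for $\mathcal G$ if it extends to a collection $\{G_{ij}\}_{(i,j)\in\mathcal V\times\mathcal V}$ in $GL(d,\mathbb R)$ with
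$$G_{ij}G_{jk}=G_{ik}\quad\text{for all } i,j,k\in\mathcal V. \tag{1}$$

For a vector or matrix $Y$ with $nd$ rows, $Y_i$ denotes its $i$th block of $d$ rows. For matrices $G_1,\dots,G_n$ in $GL(d,\mathbb R)$, we write $U_1(\{G_i\})$ for the $nd\times d$ matrix whose $i$th block is $G_i^{-1}$.

## 3 Linear invertible transformations

### 3.1 The $H$-matrix

Let $H$ be the symmetric $nd\times nd$ matrix defined by
$$x^THx=\sum_{(i,j)\in\mathcal E}\|x_i-G_{ij}x_j\|^2. \tag{2}$$
It is positive semidefinite, so $Hx=0$ if and only if the sum in (2) is zero. Hence, for any matrix $Y$ with $nd$ rows,
$$HY=0\iff Y_i=G_{ij}Y_j\ \text{ for all }(i,j)\in\mathcal E. \tag{3}$$

**Remark 3.** This is the matrix of [1]. Let $D$ be the diagonal matrix of out-degrees, and let $W$ have block $G_{ij}$ in position $(i,j)\in\mathcal E$ and zeros elsewhere. Expanding the squares in (2) gives
$$H=(D\otimes I_d-W)+(\operatorname{diag}(W^TW)-W^T),$$
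where $\operatorname{diag}$ keeps the diagonal blocks. The two terms are called $Z$ and $Z_2$ in [1]. Positive weights in (2) leave (3) unchanged, so the proof below also covers the weighted version in [2].

### 3.2 The nullspace criterion

**Theorem 4** ([1,2]). *Let $\mathcal G$ be connected and let $G_{ij}\in GL(d,\mathbb R)$ for $(i,j)\in\mathcal E$. Then $\dim\ker H\le d$, and the following are equivalent.*

- *(a) The collection $\{G_{ij}\}_{(i,j)\in\mathcal E}$ is transitively consistent for $\mathcal G$.*
- *(b) $\dim\ker H=d$.*
- *(c) $\ker H=\operatorname{im}U_1(\{G_i\})$ for some $G_1,\dots,G_n\in GL(d,\mathbb R)$.*

*When these hold, every basis matrix of $\ker H$ has the form $U_1(\{G_i\})$, and every collection as in (c) satisfies*
$$G_{ij}=G_i^{-1}G_j\quad\text{for all }(i,j)\in\mathcal E. \tag{4}$$

*Proof:* Let the $m$ columns of $X$ be any basis of $\ker H$. On each edge, $X_i=G_{ij}X_j$ by (3), so $\ker X_i=\ker X_j$. Since $\mathcal G$ is connected, all blocks have the same nullspace. Therefore
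$$\ker X_i=\bigcap_{j\in\mathcal V}\ker X_j=\ker X=\{0\}\quad\text{for all } i. \tag{5}$$
As $X_i$ is $d\times m$, it follows that $m\le d$.

**(a) ⇒ (b):** Take an extension satisfying (1), and let $Y$ have the blocks $Y_i=G_{i1}$. Then $HY=0$ by (1) and (3). The blocks are invertible, so $Y$ has rank $d$. Thus $m\ge d$.

**(b) ⇒ (c):** The $X_i$ are square, and hence invertible by (5). Thus $X=U_1(\{X_i^{-1}\})$.

**(c) ⇒ (a):** By (3), $G_i^{-1}=G_{ij}G_j^{-1}$ on each edge, which is (4). So the matrices $G_i^{-1}G_j$, for $i,j\in\mathcal V$, extend the collection. They satisfy (1), since $(G_i^{-1}G_j)(G_j^{-1}G_k)=G_i^{-1}G_k$. $\blacksquare$

### 3.3 Relation to earlier proofs

The table shows what becomes of each step of the proof in [1,2].

| Purpose | In [1,2] | Here |
|---|---|---|
| Find $d$ null vectors | Construct node matrices, after deriving $G_{11}=I$ and $G_{1i}^{-1}=G_{i1}$ | Take a block column of the extension |
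| Uniqueness of node matrices | A separate lemma, using connectivity | Not needed; it follows as Corollary 5 |
| Exclude $m>d$ | Choose an extra null vector, renormalize the frames, exchange a column, propagate invertibility, and contradict uniqueness | Equation (5) |
| Invertible blocks when $m=d$ | Select $d$ independent rows and propagate row spaces | Equation (5) |

The orthogonal argument in [4] propagates the Gram matrix $X_i^TX_i$ along edges. That fails for general invertible matrices: for a single edge with $d=1$ and $G_{12}=2$, one has $X=[2,1]^T$. The nullspace of $X_i$ is still the same at every node, and nothing more is needed.

The treatments in [3,5,6,7] work with transport along paths, spanning trees, or bundles. None of these is constructed here, because the basis $X$ already contains the frames. In particular, there is no independence of path to verify.

### 3.4 Further results

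The uniqueness statement that [1,2] use as an input is now a consequence.

**Corollary 5.** *Let $\mathcal G$ be connected. If $\{G_i\}$ and $\{G_i'\}$ both satisfy (4), then there is $Q\in GL(d,\mathbb R)$ with $G_i'=QG_i$ for all $i$.*

*Proof:* By (3), the columns of $U_1(\{G_i\})$ and $U_1(\{G_i'\})$ lie in $\ker H$. Both matrices have rank $d$ and $\dim\ker H\le d$, so both are basis matrices. Hence $U_1(\{G_i\})=U_1(\{G_i'\})Q$ for an invertible $Q$. Block by block, this says $G_i'=QG_i$. $\blacksquare$

For inconsistent data, Algorithm 2 of [1] solves
$$\min\{\operatorname{trace}(V^THV):\ V\in\mathbb R^{nd\times d},\ V^TV=I_d\} \tag{6}$$
and inverts the blocks of the solution. It is stated in [1], with the proof omitted, that these blocks are invertible for nearly consistent data. Equation (5) leads to an explicit condition.

Let $n\ge2$, and let $\lambda_1\le\dots\le\lambda_{nd}$ be the eigenvalues of $H$. Let $\mu$ be the minimum of $x^THx$ over unit vectors $x$ that have at least one zero block. For orthogonal matrices, positivity of $\mu$ appears in [4, Corollary 4.2].

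**Proposition 6.** *Let $\mathcal G$ be connected. Then $\mu>0$. If $\lambda_d<\mu$, every solution of (6) has invertible blocks. This inequality holds in a neighborhood of every transitively consistent collection.*

*Proof:* By (5), no nonzero vector in $\ker H$ has a zero block. The set over which $\mu$ is taken is compact, so $\mu>0$.

Let $V$ solve (6). By Cauchy interlacing, the $k$th smallest eigenvalue of $V^THV$ is at least $\lambda_k$. By minimality, the trace is at most $\lambda_1+\dots+\lambda_d$. So the eigenvalues of $V^THV$ are exactly $\lambda_1,\dots,\lambda_d$. If $V_iv=0$ for a unit vector $v$, then $Vv$ is a unit vector with a zero block, and $\mu\le v^TV^THVv\le\lambda_d$. This proves the second claim.

Finally, a symmetric perturbation $E$ of $H$ changes each of $\lambda_d$ and $\mu$ by at most $\|E\|_2$. Both are therefore continuous in the $G_{ij}$. At a consistent collection, $\lambda_d=0<\mu$ by Theorem 4. $\blacksquare$

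## Conclusions

The nullspace criterion for transitive consistency was proved for all connected directed graphs and all invertible matrices, using only the definition of $H$ and equation (5). Connectivity enters once. The dimension bound, the recovery of the frames, and their uniqueness all follow from that step.

## References

[1] J. Thunberg, F. Bernard, and J. Goncalves. On transitive consistency for linear invertible transformations between Euclidean coordinate systems. arXiv:1509.00728, 2015.

[2] J. Thunberg, F. Bernard, and J. Goncalves. Distributed methods for synchronization of orthogonal matrices over graphs. *Automatica*, 80, 2017. arXiv:1701.07248.

[3] F. Chung, W. Zhao, and M. Kempton. Ranking and sparsifying a connection graph. *Internet Mathematics*, 10, 2014.

[4] A. Cloninger, G. Mishne, A. Oslandsbotn, S. J. Robertson, Z. Wan, and Y. Wang. Random walks, conductance, and resistance for the connection graph Laplacian. arXiv:2308.09690, 2023.

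[5] C. Bodnar, F. Di Giovanni, B. P. Chamberlain, P. Liò, and M. M. Bronstein. Neural sheaf diffusion: A topological perspective on heterophily and oversmoothing in GNNs. In *NeurIPS*, 2022. arXiv:2202.04579.

[6] J. Cassel, F. Schlindwein, P. Albers, and C. Schnörr. Yang-Mills meets data. arXiv:2510.19431, 2025.

[7] T. Gao, J. Brodzki, and S. Mukherjee. The geometry of synchronization problems and learning group actions. *Discrete & Computational Geometry*, 65, 2021. arXiv:1610.09051.

[8] J. Hansen and R. Ghrist. Toward a spectral theory of cellular sheaves. *Journal of Applied and Computational Topology*, 3, 2019. arXiv:1808.01513.
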